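# Self-Triggered Model Predictive Control with a Long Terminal Period: Lock-In and Closed-Loop Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-triggered predictive controller of Henriksson, Quevedo, Peters, Sandberg and Johansson optimizes one sampling interval, predicts sampling with period $p$ afterwards, and repeats this at every sample. We determine how its noise-free closed-loop cost grows with $p$. For almost every unstable process with $m$ inputs, the worst-case cost is $|\lambda_{2m+1}\lambda_{3m+1}\cdots|^{2p}$ up to a subexponential factor, where $\lambda_1,\lambda_2,\dots$ are the unstable poles in order of decreasing modulus. This holds even if sampling is free and the network is empty. Optimizing $N$ intervals removes exactly $N-1$ leading factors, provided at least $N-1$ intervals are executed between optimizations. For the other multi-step variants we give upper and lower bounds. For non-resonant single-input processes with $r\ge3$ unstable poles and real $\lambda_3$, the growth occurs from almost every initial state: for large $p$, the controller follows its first interval by $r-1$ intervals of maximal length. We also find the cost of each such loop on a shared network.

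## I. Introduction

Control loops that share a wireless channel must ration their samples. A self-triggered controller does so by deciding, at each sample, when it needs the next one. One hopes that it will sample often during a transient and rarely at rest. This paper examines whether a predictive controller designed for this purpose does so.

Consider the scheme of Henriksson *et al.* [1]. The controller chooses a waiting time $i\le p$ by minimizing a sampling cost $\alpha/i$ plus a quadratic control cost. The prediction assumes that all later samples are $p$ steps apart. A long terminal period $p$ saves traffic at rest and makes room for up to $p$ loops. It may also seem harmless, since the waiting time is chosen anew at every sample. Yet the simulations in [1, Sec. VIII] contain a curious observation. With $p=15$ and $\alpha=0$, the controller of an integrator prefers waiting two steps to waiting one. We ask how much this reluctance to take free samples can cost.

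The main contribution is the exact exponential growth rate of the worst-case closed-loop cost, for almost every process. The rate is positive precisely when there are more than twice as many unstable poles as inputs, and it does not depend on $\alpha$. The loss is caused by the algorithm, since a short initial burst of samples would keep the cost bounded.

The mechanism is a lock-in. The first decision prepares the state, to exponential accuracy, for large input changes at the predicted sampling times. Moving those times then costs more than keeping them. The controller therefore leaves the channel idle while the state grows. We prove this for a single loop, including the multi-step extension suggested in [1, Remark 7], and then treat multiple loops.

Optimization over a horizon followed by a periodic base policy is known as rollout. Antunes and Heemels [2] showed that it performs no worse than periodic control, and strictly better under additional conditions. Such guarantees have since been obtained for token-bucket networks [3] and, with a quantified improvement, for sparse stochastic control [4]. Gommans *et al.* [5] instead enforce a prescribed performance level through the triggering rule. Hansson and Wahlberg [6] construct shortest path problems on which general rollout error bounds are sharp.

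The dependence of the optimal cost on a fixed sampling period was studied in [7], and the fast-sampling limit in [8]. Interpolation and Schur positivity, which appear in our proofs, are used in [9] to study peaks of stable recurrences.

The closest results, those of [1]–[4], bound the closed-loop cost from above. A large predicted cost gives no lower bound, because the controller may abandon its prediction at the next sample. The new step here is a matching lower bound that survives repeated, state-dependent re-optimization.

Section II defines the controller and Section III the class of processes. Section IV contains preparatory estimates of the predicted cost. The single loop results are in Section V and the multiple loop result is in Section VI. Section VII gives an example and Section VIII concludes. Proofs are collected in the Appendix.

## II. Self-Triggered Control Architecture

The process and its control cost are

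$$x(t+1)=Ax(t)+Bu(t),\qquad J=\sum_{t\ge0}\big(\|x(t)\|_Q^2+\|u(t)\|_R^2\big),$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $Q,R>0$.

A *schedule* is an infinite set of integers $T=\{t_0<t_1<\cdots\}$ with intervals $h_k=t_k-t_{k-1}\le p$. Let $V_T(x)=x^{\mathsf T}P_Tx$ be the least cost from $x(t_0)=x$ over inputs that change only at times in $T$. We call $T$ an *$N$-step schedule* if $h_k=p$ for all $k>N$.

Fix $\alpha\ge0$ and integers $1\le M\le N$. The first decision is made at time $0$.

**Algorithm 1.** *Multi-step self-triggered MPC.*

1. At a decision time $t_0$, the network offers a non-empty set $\mathcal I\subseteq\{1,\dots,p\}^N$. After the first decision, this set always permits continuing the previous schedule.
2. The controller chooses an $N$-step schedule $T$ with $(h_1,\dots,h_N)\in\mathcal I$ that minimizes
$$\sum_{k=1}^N\frac{\alpha}{h_k}+V_T(x(t_0)).$$
Ties are broken arbitrarily.
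3. The optimal input for $T$ is applied until $t_M$, which is the next decision time.

The channel is *free* if $\mathcal I=\{1,\dots,p\}^N$ at every decision. With a free channel and $N=M=1$, this is Algorithm 1 of [1] with waiting times $\{1,\dots,p\}$.

We write $J_p(x)$ for the control cost actually incurred from $x(0)=x$, and $\bar J_p=\sup_{|x|\le1}J_p(x)$.

Throughout, $p\to\infty$ with the process, weights and horizon fixed. We write $f\lesssim g$ if $f\le p^Cg$ for some constant $C$ and all large $p$. We write $f\approx g$ if $f\lesssim g\lesssim f$. Constants never depend on the schedule.

## III. Non-Resonant Processes

Let $\lambda_1,\dots,\lambda_r$ be the unstable eigenvalues of $A$, with $|\lambda_1|\ge\dots\ge|\lambda_r|>1$ and $r\ge1$. Put

$$\mu_j=1/\lambda_j,\qquad a_j=\ln|\lambda_j|,$$

and set $a_j=0$ for $j>r$. Choose left eigenvectors $\zeta_j$, real for real eigenvalues and conjugate for conjugate ones. Define

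$$z_j=\zeta_jx,\qquad b_j=(b_{j1},\dots,b_{jm})=\frac{\zeta_jB}{1-\lambda_j}.$$

We need a quantitative way of excluding pathological sampling.

**Assumption 1 (Non-resonance).** The matrix $A$ has no eigenvalue on the unit circle, its unstable eigenvalues are simple, and all $b_{ji}\ne0$. In addition, one of the following holds.

(a) We have $m=1$, and the unstable eigenvalues are positive.

(b) For some choice of the $\zeta_j$ and every $L$, there is a $C$ with the following property. Let $F$ be a nonzero polynomial in the variables $\mu_j,b_{ji}$, with integer coefficients whose absolute values sum to at most $L$. Then
$$|F|\ge(2+\deg F)^{-C}\max_X|X|,$$
where $X$ runs over the monomials occurring in $F$, and both sides are evaluated at the process.

**Lemma 1.** *Assumption 1(b) holds for Lebesgue-almost every pair $(A,B)$ with $r\ge1$.*

*Proof.* See Appendix A. ∎

## IV. The Predicted Cost

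Define

$$W_T=\exp\sum_{k\ge1}h_ka_{km+1},\qquad H_N=\sum_{k>N}a_{km+1}.$$

The first preparatory estimate follows from Cramer's rule.

**Lemma 2.** *Let Assumption 1 hold. For large $p$, every schedule has a unique optimal input from each state, and $\|P_T\|\approx W_T^2$.*

*Proof.* See Appendix B. ∎

The *plan* after a decision is the input already applied, followed by the optimal input for the schedule just chosen. Its cost is counted from time $0$. The second estimate is the usual monotonicity argument of predictive control, as in [1], [3].

**Lemma 3.** *Let $T$ be the first schedule chosen. The cost of every plan, and hence $J_p(x)$, is at most $\min_{T'}V_{T'}(x)+N\alpha$, where $T'$ runs over the schedules offered at time $0$. If $M=N$, these costs are also at most $V_T(x)$.*

*Proof.* See Appendix C. ∎

## V. Single Loop Analysis

### A. Worst-Case Initial States

Lemmas 2 and 3 bound the closed-loop cost from above. The main result limits what re-optimization can gain.

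**Theorem 1 (Closed-loop growth rate).** *Let Assumption 1 hold, let the channel be free, and put $K=\max\{N,\,2N-M-1\}$. For every $\alpha\ge0$,*

$$e^{2pH_K-o(p)}\le\bar J_p\lesssim e^{2pH_N}.$$

*In particular, if $M\ge N-1$, then*

$$\lim_{p\to\infty}\frac{\ln\bar J_p}{2p}=H_N .$$

*If $r\le Nm$, then $\bar J_p$ is bounded as $p\to\infty$.*

*Proof.* See Appendices D and E. ∎

**Corollary 1.** *Under Assumption 1, the single loop controller of [1] has worst-case cost*

$$\bar J_p=e^{o(p)}\prod_{k\ge2,\ km<r}|\lambda_{km+1}|^{2p}$$

*for every $\alpha\ge0$. The growth is exponential if $r>2m$ and at most polynomial otherwise.*

**Remark 1.** By Lemma 2, periodic sampling has rate $H_0$. For a single input and $M\ge N-1$, each optimized interval therefore removes exactly one pole from the product $|\lambda_2\cdots\lambda_r|^{2p}$, until none is left.

**Remark 2.** If the controller re-optimizes at every sample, so that $M=1$, the theorem gives the exact rate for $N\le2$. For larger $N$ it places the rate between $H_{2N-2}$ and $H_N$. Hence no fixed horizon prevents exponential growth for all processes.

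### B. Typical Initial States

The initial states used to prove Theorem 1 depend on $p$. For a single input, the same growth occurs from typical states.

**Theorem 2 (Lock-in).** *Let Assumption 1 hold with $m=1$, $r\ge N+2$ and $\lambda_{N+2}$ real. Let $M=N$ and $\alpha\ge0$. There are sets $\mathcal X_p$, containing all but a fraction $O(p^{-3})$ of the unit sphere, such that the following holds for large $p$. The estimates are uniform over $x\in\mathcal X_p$ and over the sets offered by the network.*

*(i) If $T$ is the first schedule chosen and $T'$ runs over those offered at time $0$, then*

$$J_p(x)\approx W_T^2\approx\min_{T'}W_{T'}^2 .$$

*On a free channel this gives $J_p(x)\approx e^{2pH_N}$.*

*(ii) If $N=1$, the $r-1$ sampling intervals following the first one all equal $p$, and*

$$J_p(x)=(1+o(1))\,V_T(x).$$

*Proof.* See Appendix F. ∎

**Remark 3.** By the Borel–Cantelli lemma, almost every unit vector lies in $\mathcal X_p$ for all large $p$. Scaling $x$ is equivalent to changing $\alpha$, so the theorem covers almost every initial state. By part (ii), all decisions after the first one together save a vanishing fraction of the cost.

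## VI. Extension to Multiple Loops

Let $s\le p$ loops run Algorithm 2 of [1], with waiting times $\{1,\dots,p\}$. Each loop reserves a residue class modulo $p$ and may move only to a class not reserved by another loop. At time $0$, the loops choose their first intervals $i_1,\dots,i_s$ in order of their index. Afterwards the interval $p$ is always available [1, Remark 10]. Each loop therefore runs Algorithm 1 above with $N=M=1$.

**Theorem 3.** *Let the processes and their weights $Q,R,\alpha$ be drawn from a fixed finite list. Suppose that each process has one input, satisfies Assumption 1, and has at least three unstable poles, the third being real. Suppose that each initial state lies in the corresponding set $\mathcal X_p$. Then, uniformly in $\ell\le s\le p$,*

$$i_\ell=\ell+O(\ln p),\qquad J_{p,\ell}\approx|\lambda_{\ell,2}|^{2\ell}\prod_{j\ge3}|\lambda_{\ell,j}|^{2p},$$

*where $\lambda_{\ell,j}$ are the unstable poles of loop $\ell$ and $J_{p,\ell}$ is its cost.*

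*Proof.* See Appendix G. ∎

For initial states uniformly distributed on the unit spheres, the condition on the states holds with probability $1-O(p^{-2})$.

**Remark 4.** Round robin gives loop $\ell$ the schedule $\{0,\ell,\ell+s,\ell+2s,\dots\}$. By Lemma 2, the self-triggered cost in Theorem 3 exceeds the optimal round robin cost by a factor $\gtrsim\prod_{j\ge3}|\lambda_{\ell,j}|^{2(p-s)}$. Adding spare slots to the frame thus makes the transient exponentially worse, although the loops are allowed to use them.

## VII. Example

Take $A=\operatorname{diag}(2,\,1.5,\,1.2,\,1.1)$ and $B=(1,1,1,1)^{\mathsf T}$, which satisfy Assumption 1(a). Lemma 2 and Theorem 1 give the following worst-case costs on a free channel, for any $Q,R,\alpha$ and $M$.

| Controller | Worst-case cost |
|---|---|
| Period $p$ | $1.98^{2p+o(p)}$ |
| $N=1$, as in [1] | $1.32^{2p+o(p)}$ |
| $N=2$ | $1.1^{2p+o(p)}$ |
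| $N=3$ | at most polynomial in $p$ |
| $N\ge4$ | bounded |

Now take $N=1$ and $\alpha=0$. By Theorem 2, for almost every initial state and large $p$, the first four intervals are $O(\ln p),p,p,p$. The controller incurs an exponentially large cost while leaving nearly $3p$ free slots unused.

## VIII. Conclusions

We have found the growth rate, in the terminal period, of the worst-case cost of the controller in [1] for almost every unstable process. Lowering the price of sampling does not change this rate. Optimizing $\lceil r/m\rceil$ intervals on a free channel removes the growth altogether.

The exact rate for $M\le N-2$ remains undetermined, as does the behaviour from typical states when there are several inputs. Our results do not cover disturbances or poles on the unit circle, such as those of the integrators simulated in [1].

## References

[1] E. Henriksson, D. E. Quevedo, E. G. W. Peters, H. Sandberg and K. H. Johansson, "Multiple loop self-triggered model predictive control for network scheduling and control," arXiv:1502.03181, 2015.

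[2] D. Antunes and W. P. M. H. Heemels, "Rollout event-triggered control: Beyond periodic control performance," *IEEE Trans. Automat. Control*, vol. 59, 2014.

[3] S. Wildhagen, F. Dürr and F. Allgöwer, "Rollout event-triggered control: Reconciling event- and time-triggered control," arXiv:2108.02994, 2021.

[4] S. Nishida and K. Okano, "Linear quadratic control with event-based control actions: Performance beyond periodic control," arXiv:2611.27416, 2026.

[5] T. Gommans, D. Antunes, T. Donkers, P. Tabuada and M. Heemels, "Self-triggered linear quadratic control," *Automatica*, vol. 50, 2014.

[6] A. Hansson and B. Wahlberg, "Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems," arXiv:2605.22965, 2026.

[7] A. H. Levis, R. A. Schlueter and M. Athans, "On the behaviour of optimal linear sampled-data regulators," *Int. J. Control*, vol. 13, 1971.

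[8] L. Bourdin and E. Trélat, "Unified Riccati theory for optimal permanent and sampled-data control problems in finite and infinite time horizons," arXiv:2002.04246, 2020.

[9] D. M. Ostrovskii and P. S. Shcherbakov, "Amplitude maximization in stable systems, Schur positivity, and some conjectures on polynomial interpolation," arXiv:2508.13554, 2025.

[10] A. Carbery, M. Christ and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *J. Amer. Math. Soc.*, vol. 12, 1999.

[11] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford University Press, 1995, Ch. I.

## Appendix

### A. Proof of Lemma 1

We use the sublevel estimate [10]: if a smooth real function satisfies $|g^{(i)}|\ge\beta$ on an interval, with $i\ge1$, then $|g|\le\varepsilon$ on a subset of length at most $C_i(\varepsilon/\beta)^{1/i}$.

Almost every pair has simple spectrum off the unit circle and all $b_{ji}\neq0$. Near such a pair, choose the eigenvectors analytically. The eigenvalues form part of a local coordinate system for $A$, and for fixed $A$ the map $B\mapsto b$ is linear and onto. It therefore suffices to prove (b) for almost every $(\mu,b)$ with a given pattern of real and conjugate variables.

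Write each real variable as $\pm e^{y_1}$ and each conjugate pair as $e^{y_1\pm \mathrm iy_2}$. Restrict the vector $y$ of all these parameters to a bounded box. Put $\Delta=2+\deg F$. Then

$$F=\sum_{l=1}^k c_le^{\langle\xi_l,y\rangle},\qquad k\le L,\quad 1\le|c_l|\le L,$$

with distinct Gaussian-integer vectors $\xi_l$ of norm $O(\Delta)$. Let $X(y)=\max_l|e^{\langle\xi_l,y\rangle}|$.

There is a real unit vector $\theta$ with $|\langle\xi_l-\xi_{l'},\theta\rangle|\ge c$ for all $l\neq l'$, where $c>0$ is independent of $F$. Indeed, each pair excludes a fraction $O(c)$ of the sphere. Inverting a Vandermonde matrix shows that at every $y$, some derivative $\partial_\theta^iF$ with $0\le i<k$ has modulus at least $\Delta^{-C}X(y)$.

Consider a segment through $y$ in direction $\theta$, of length $\Delta^{-C'}$ with $C'$ large. On it, $X$ varies by at most a factor of two. The real or the imaginary part of that derivative stays above $\Delta^{-C}X(y)/4$ in modulus. The sublevel estimate and Fubini's theorem give

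$$\operatorname{meas}\{y:|F|\le\varepsilon X\}\le\Delta^{C''}\varepsilon^{1/L}.$$

There are only polynomially many $F$ of each degree. Take $\varepsilon$ to be a sufficiently high power of $1/\Delta$. By the Borel–Cantelli lemma, almost every $y$ satisfies the required bound for all but finitely many $F$. Those remaining are nonzero almost everywhere and are covered by increasing $C$. A countable union over $L$ and the boxes completes the proof. ∎

### B. Interpolation Estimates and Proof of Lemma 2

Describe an input by its *jumps* $v(t)=u(t)-u(t-1)$, with $u(-1)=0$. The dynamics give $z_j(t)=\mu_jz_j(t+1)+(1-\mu_j)b_ju(t)$. For an input of finite cost, iteration and summation by parts yield

$$z_j(\tau)-b_ju(\tau-1)=\sum_{t\ge\tau}\mu_j^{t-\tau}b_jv(t).\tag{1}$$

Conversely, if $u\in\ell^2$ satisfies (1) at $\tau=0$ for all $j$, then it does so at every $\tau$. Since the other modes are stable, $J\le C(|x(0)|^2+\|u\|_2^2)$. In all cases $\|v\|_\infty^2\le CJ$.

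An *entry* is a pair $c=(t,i)$ with $1\le i\le m$. Its time is $t(c)=t$, and entries are ordered lexicographically. Put $v(c)=v_i(t)$ and $\gamma_j(c)=b_{ji}\mu_j^t$. At $\tau=0$, equation (1) reads

$$z_j(0)=\sum_cv(c)\gamma_j(c).\tag{2}$$

For $j_1<\dots<j_k$ and entries $c_1<\dots<c_k$ with nonnegative times of order $O(p)$,

$$\big|\det[\gamma_{j_i}(c_l)]\big|\approx\prod_{l=1}^k|\mu_{j_l}|^{t(c_l)}.\tag{3}$$

The upper bound follows from the rearrangement inequality and holds, with a constant factor, for all times. Under Assumption 1(b), the lower bound holds because distinct permutations give distinct monomials.

Under Assumption 1(a), the determinant is a fixed nonzero constant times a Schur polynomial in the positive numbers $\mu_{j_l}$. That polynomial has nonnegative integer coefficients and contains the monomial $\prod_l\mu_{j_l}^{t(c_l)-l+1}$; see [11]. This gives the lower bound in that case.

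**Lemma 4.** *Let $c_1<c_2<\cdots$ be entries with times $s_1\le s_2\le\cdots$. Let $e\ge0$, $e+k\le r$ and $s_k-s_1=O(p)$. For bounded $v$ supported on these entries, put $y_j=\mu_j^{-s_1}\sum_cv(c)\gamma_j(c)$ for $e<j\le e+k$. Then, for $l\le k$,*

$$|v(c_l)|\lesssim|y|\exp\Big(\sum_{i=2}^la_{e+i}(s_i-s_{i-1})\Big)+\sup_{i>k}|v(c_i)|\,\exp\Big(-\sum_{i=l}^ka_{e+i}(s_{i+1}-s_i)\Big).$$

*The second term is absent if there are only $k$ entries.*

*Proof.* Shift time so that $s_1=0$, and solve for $v(c_1),\dots,v(c_k)$ by Cramer's rule. The bound (3) for a cofactor in column $l$ is largest when the first row is omitted. Dividing it by the determinant gives the first exponential.

Replacing column $l$ by that of a later entry $c\ge c_{k+1}$ gives a ratio of determinants bounded by the second exponential times $|\mu_{e+k}|^{t(c)-s_{k+1}}$, up to a polynomial factor. Sum over $c$. ∎

Let $T$ be a schedule. Its entries are all $c$ with $t(c)\in T$, listed as $c_1<c_2<\cdots$ with times $s_l$. Let $n_T(t)$ count those with time at most $t$. Define

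$$w_T(t)=\exp\sum_{t'\ge t}a_{n_T(t')+1},\qquad \phi_T(c)=\frac{D(c_1,\dots,c_{r-1},c)}{D(c_1,\dots,c_r)},$$

where $D$ is the determinant in (3) with rows $1,\dots,r$. The weight $w_T$ is nonincreasing and at least one, and $w_T(t_0)=W_T$.

The function $\phi_T$ does not depend on the time origin. It is real, since conjugation permutes the rows of both determinants in the same way. It vanishes at $c_1,\dots,c_{r-1}$. Sorting the columns and using (3) gives, for $t=t(c)\ge t_0$,

$$\begin{aligned}|\phi_T(c)|&\approx w_T(t)&&\text{if }t<s_r,\ t\notin T,\\ |\phi_T(c)|&\lesssim e^{-a_r(t-s_r)}&&\text{if }t\ge s_r.\end{aligned}\tag{4}$$

Since $\phi_T$ is a linear combination of the $\gamma_j$, the difference $\delta$ between the jumps of two finite-cost inputs from the same state satisfies

$$\sum_c\delta(c)\gamma_j(c)=0\quad(j\le r),\qquad \sum_c\delta(c)\phi_T(c)=0.\tag{5}$$

*Proof of Lemma 2.* Take $t_0=0$, and let $t^*$ be the first time in $T$ with $t^*\ge s_r+p$. We seek an input that jumps at $c_1,\dots,c_r$ and returns to zero at $t^*$.

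Equation (2) becomes $(G-G^*)v=z(0)$. Here $G=[\gamma_j(c_l)]$, and $G^*$ is the same matrix with every time replaced by $t^*$. The two determinant ratios in the proof of Lemma 4 give

$$\|G^{-1}\|\lesssim W_T,\qquad\|G^{-1}G^*\|\lesssim e^{-a_rp}.$$

For large $p$ there is thus a unique solution, and $|v|\lesssim W_T|x|$. It is real by conjugation symmetry. We call the resulting input the *deadbeat input*. Its cost is $\lesssim W_T^2|x|^2$.

The finite-cost inputs for $T$ therefore form a non-empty closed affine subspace of $\ell^2$. On it, $J$ is a coercive, strictly convex quadratic function, so the minimizer exists and is unique.

For the lower bound, write $\phi_T=\sum_j\chi_j\gamma_j$. By (3), $|\chi_1|\approx W_T$. By (2) and (4), the optimal input satisfies

$$\Big|\sum_j\chi_jz_j(0)\Big|=\Big|\sum_cv(c)\phi_T(c)\Big|\lesssim\sqrt{V_T(x)}.$$

Testing with the real and imaginary parts of a right eigenvector for $\lambda_1$ gives $\|P_T\|\gtrsim W_T^2$. ∎

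### C. Proof of Lemma 3

Let $J_k$ be the cost of the $k$-th plan. Let $\beta_k\in[0,N\alpha]$ be its sampling cost minus $N\alpha/p$. At the next decision the same plan is available, with intervals $(h_{M+1},\dots,h_N,p,\dots,p)$. Its excess sampling cost is then some $\beta_k'\le\beta_k$, and $\beta_k'=0$ if $M=N$. Hence

$$J_{k+1}+\beta_{k+1}\le J_k+\beta'_k\le J_k+\beta_k .$$

Together with optimality of the first decision, this proves both bounds for the plans. Every finite part of the applied input belongs to a plan, so the bounds also hold for $J_p(x)$. ∎

### D. The Lock-In Lemma

Let $K$ be as in Theorem 1, and suppose that $\nu=(K+1)m+1\le r$. Fix $\eta\in(0,1)$ and put

$$\rho=r-\nu,\qquad q=1+\lfloor\rho/m\rfloor,\qquad d=\lceil\eta p\rceil .$$

Given an integer $g_0$, let $g_l=g_0+lp$. We call $g_1,g_2,\dots$ the *grid*. Let $f_0<f_1<\cdots$ be its entries, so that $t(f_\rho)=g_q$.

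Define a complex jump pattern $\pi$, supported on $f_0,\dots,f_\rho$, by

$$\pi(f_\rho)=1,\qquad\sum_c\pi(c)\gamma_j(c)=0\quad(\nu<j\le r).$$

By Cramer's rule, $\pi(f_k)=\pm D'_k/D'_\rho$. Here $D'_k$ is the determinant with rows $\nu+1,\dots,r$ and columns $f_0,\dots,f_\rho$ except $f_k$. An empty determinant equals one. By (3),

$$|\pi(f_k)|\approx\omega_l:=\exp\Big(-p\sum_{i=l}^{q-1}a_{\nu+im}\Big)\qquad\text{if }k\le\rho,\ t(f_k)=g_l.\tag{6}$$

Let $\tau_0\in[g_0,g_1)$. Let $\mathcal S$ consist of the schedules obtained from an $N$-step schedule starting at some $\tau\in[\tau_0,g_q)$ by adding at most $K-N$ times in $(\tau,g_q+d)$. The size of $\mathcal S$ is polynomial in $p$. For $S\in\mathcal S$ put

$$\Psi_S=\sum_{t(c)>\min S}\pi(c)\phi_S(c).$$

**Lemma 5.** *Let Assumption 1 hold, let $\tau_0$ be a decision time, and let $U\in\mathbb C$ with $|U|\ge1$. Assume the following.*

1. *The schedule $\{\tau_0,g_1,g_2,\dots\}$ is offered at $\tau_0$. Some input that agrees with the applied input before $\tau_0$, and then follows this schedule, has cost $\lesssim|U|^2$. For a fixed $\varepsilon>0$, its jumps satisfy*
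$$|v(c)-\operatorname{Re}(U\pi(c))|\lesssim e^{-\varepsilon p}|U|\omega_l\qquad(t(c)=g_l,\ 1\le l\le q).\tag{7}$$
2. *Every schedule chosen from $\tau_0$ on has $t_N\ge g_0+d$.*
3. *We have $|\operatorname{Re}(U\Psi)|\gtrsim|U\Psi|$ for $\Psi=1$ and for every $\Psi=\Psi_S$ with $S\in\mathcal S$.*

*Then, for large $p$, each schedule chosen at a time $\tau\in[\tau_0,g_q)$ contains all grid times in $(\tau,g_q]$. Moreover, $J_p\gtrsim|U|^2$.*

*Proof.* Lemma 3, applied from $\tau_0$, shows that all plans from then on have cost $\lesssim|U|^2$. Their jumps are therefore $\lesssim|U|$. We may take $\varepsilon\le a_r\eta$.

We prove the claim about the schedules by induction over the decisions, together with (7) for the successive plans. Consider a decision at $\tau<g_q$. Let $v$ be the jumps of the previous plan, or of the input in hypothesis 1 if $\tau=\tau_0$. Let $v+\delta$ be the jumps of the new plan. Then $\delta$ vanishes before $\tau$ and satisfies (5).

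*Step 1: Counting samples.* The previous schedule has at most $K-N$ times in $(\tau,g_q+d)$ that are off the grid. For $\tau=\tau_0$ there are none. Otherwise that schedule has $t_M=\tau$ and contains $g_q$, and there are two cases.

- If $t_N\le g_q$, then $t_N,t_{N+1},\dots$ lie on the grid. Only $t_{M+1},\dots,t_{N-1}$ can be off it.
- If $t_N>g_q$, then $t_{N+1}>g_q+d$. The candidates are $t_{M+1},\dots,t_N$, and one of them is $g_q$.

Add these off-grid times to the new schedule, and call the result $S\in\mathcal S$. By hypothesis 2, the new schedule has $t_{N+l}\ge g_l+d$. Therefore

$$n_S(t)\le(K+l)m=\nu-1+(l-1)m\qquad(t<g_l+d,\ l\ge1).\tag{8}$$

For $l=q$ the right-hand side is at most $r-1$. So $\phi_S$ vanishes at every entry of $S$ before time $g_q+d$.

For $\tau<g_l\le g_q$ put $E_l=\omega_lw_S(g_l)$. By (8),

$$\frac{E_l}{E_{l+1}}=\exp\sum_{g_l\le t<g_{l+1}}\big(a_{n_S(t)+1}-a_{\nu+lm}\big)\ge1\quad(l<q),\qquad E_q\ge e^{a_rd}\,w_S(g_q+d).\tag{9}$$

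*Step 2: Omitted jumps do not cancel.* Suppose that $S$ omits a grid time in $(\tau,g_q]$, and let $g_{l_0}$ be the first one. We claim that

$$|\Psi_S|\gtrsim E_{l_0}.\tag{10}$$

Only omitted grid times contribute to $\Psi_S$. By (4) and (6), each nonzero term at time $g_l$ has modulus $\approx E_l$.

Under Assumption 1(a) there is one term for each time. Using (8) on $[g_l,g_l+d)$ improves (9) to

$$E_l/E_{l+1}\ge\exp\big(d(a_{\nu+l-1}-a_{\nu+l})\big).$$

The first term then dominates exponentially, and (10) follows.

Under Assumption 1(b), put the time origin at $g_0$, and let $c_1<c_2<\cdots$ be the entries of $S$. Clearing denominators gives

$$F:=\Psi_S\,D'_\rho\,D(c_1,\dots,c_r)=\sum_k\pm D'_k\,D(c_1,\dots,c_{r-1},f_k),$$

summed over the omitted entries $f_k$ with $k\le\rho$ and $t(f_k)>\tau$. This is an integer polynomial of degree $O(p)$ whose absolute coefficients have bounded sum. We show that one particular monomial survives in it.

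Give the entry $c=(t,i)$ the position $\hat c=t+(i-1)/m$. Give the variable $\mu_j$ the weight $\beta_j=r+1-j$, and $b_{ji}$ the weight $\beta_j(i-1)/m$. Then $\gamma_j(c)$ has weight $\beta_j\hat c$. By the strict rearrangement inequality, each determinant has a unique monomial of least weight. It is the diagonal product after sorting the columns.

The least weight in $D(c_1,\dots,c_{r-1},f_k)$ is $\Lambda(\hat f_k)$. Here $\Lambda(y)=\sum_j\beta_jy_j$, where $y_1\le\dots\le y_r$ is the sorted list $\hat c_1,\dots,\hat c_{r-1},y$. The function $\Lambda$ is continuous and piecewise linear. Its slope is $\beta_{i+1}$ where exactly $i$ of the $\hat c_l$ in this list lie below $y$.

By (8), $\hat c_{\nu+k}\ge\hat f_k+d$ for $0\le k\le\rho$. For $k<\rho$, the slope on $(\hat f_k,\hat f_{k+1})$ is therefore at least $\beta_{\nu+k+1}$. Just to the right of $\hat f_k$ it is at least $\beta_{\nu+k}$. Hence

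$$\Lambda(\hat f_{k+1})-\Lambda(\hat f_k)>\beta_{\nu+k+1}(\hat f_{k+1}-\hat f_k).$$

The right-hand side is exactly the amount by which the least weight in $D'_k$ exceeds that in $D'_{k+1}$. So the least weight of the $k$-th product increases strictly with $k$.

The diagonal monomial of the first product thus has coefficient $\pm1$ in $F$. By Assumption 1(b), $|F|$ is at least its modulus, up to a polynomial factor. Dividing by the denominators and using (3) proves (10).

*Step 3: No grid time is omitted.* Consider the identity $\sum_c\delta(c)\phi_S(c)=0$. By (4) and (9), the entries at times $t\ge g_q+d$ contribute

$$\lesssim|U|\,w_S(g_q+d)\le e^{-a_rd}|U|E_{l_0}.$$

Among earlier entries, only omitted grid times contribute, and there $\delta=-v$. By (7) and (9), their contribution is $-\operatorname{Re}(U\Psi_S)$, with an error $\lesssim e^{-\varepsilon p}|U|E_{l_0}$. By hypothesis 3 and (10), it has modulus $\gtrsim|U|E_{l_0}$.

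For large $p$ the two contributions cannot cancel. So $S$ contains all grid times in $(\tau,g_q]$. The added times were off the grid, so the new schedule contains them too.

*Step 4: The plan hardly changes.* The difference $\delta$ is now supported at times in $S\cup[g_q+d,\infty)$. Apply Lemma 4 to these times with $e=0$, $k=r$ and $y=0$. It gives

$$|\delta(t)|\lesssim|U|\exp\Big(-\sum_{t\le t'<g_q+d}a_{n_S(t')}\Big)\qquad(\tau\le t<g_q+d).\tag{11}$$

By (8), this implies $|\delta(g_l)|\lesssim e^{-a_rd}|U|\omega_l$. The constants here depend only on the common cost bound for the plans. There are at most $qp$ decisions before $g_q$, so summing the changes preserves (7) with uniform constants. This closes the induction.

*Step 5: The cost is incurred.* Put $Y_j=z_j(g_q)-b_ju(g_q-1)$. By (1) and (11), each decision changes the planned value of $Y_j$ by $\lesssim e^{-a_rd}|U|$.

For the input in hypothesis 1, $Y_j$ differs from $b_jv(g_q)$ by $\lesssim e^{-a_rp}|U|$. The rows $b_1,\dots,b_m$ are independent by (3). Also $|v(f_\rho)|\gtrsim|U|$, by (7) and hypothesis 3.

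Thus $|Y|\gtrsim|U|$ for the last plan made before $g_q$. That plan determines the actual values of $x(g_q)$ and $u(g_q-1)$. Hence $J_p\gtrsim|U|^2$. ∎

### E. Proof of Theorem 1

The upper bound follows from Lemmas 2 and 3 with $h_1=\dots=h_N=1$.

If $r\le Nm$, then by (3) the equations $z_j(0)=(1-\mu_j)\sum_{t<N}\mu_j^tb_ju(t)$ have a real solution that is linear in $x$. Setting $u=0$ from time $N$ on gives a cost independent of $p$. Lemma 3 then bounds $\bar J_p$.

The lower bound is trivial if $H_K=0$. Otherwise $\nu\le r$, and we use Appendix D with $\tau_0=0$ and $g_0=-d$. Hypothesis 2 of Lemma 5 is then automatic.

Choose the argument of $U$ so that hypothesis 3 holds. This is possible because, for each $\Psi$, the inequality $|\operatorname{Re}(U\Psi)|<\epsilon|U\Psi|$ excludes at most a fraction $\epsilon$ of the arguments, and there are polynomially many $\Psi$.

Let $\pi^+$ be $\pi$ delayed by $p$, and put

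$$v=\operatorname{Re}\big(U(\pi-\pi^+)\big).$$

The corresponding input vanishes from time $g_{q+1}$ on. It satisfies (7), since $\omega_{l-1}\le e^{-a_rp}\omega_l$ for $2\le l\le q$.

Let $x$ be the real vector in the unstable subspace whose coordinates are given by (2). The sum $\sum_c\pi(c)\gamma_j(c)$ vanishes for $j>\nu$. For $j\le\nu$ its modulus is

$$\lesssim\max_{l\le q}\omega_le^{-a_\nu g_l}=\omega_1e^{-a_\nu(p-d)}=e^{-pH_K+a_\nu d}.$$

Delaying multiplies these sums by $\mu_j^p$, and conjugating $\pi$ permutes their moduli. Hence $|x|\lesssim|U|e^{-pH_K+a_\nu d}$.

We can therefore take $|U|\approx e^{pH_K-a_\nu d}$ with $|x|\le1$. Since $H_K\ge a_\nu$ and $\eta<1$, we have $|U|\ge1$ for large $p$. The input has cost $\lesssim|U|^2$, so hypothesis 1 holds. Lemma 5 gives

$$\liminf_{p\to\infty}\frac{\ln\bar J_p}{2p}\ge H_K-\eta a_\nu .$$

Let $\eta\to0$. ∎

### F. Proof of Theorem 2

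Here $K=N$, $\nu=N+2$ and $q=r-N-1$. We identify entries with times.

No other eigenvalue has the modulus of $\lambda_\nu$. This is clear under Assumption 1(a). Under (b), such an eigenvalue would make the nonzero polynomial $\mu_j\bar\mu_j-\mu_\nu^2$ vanish. Hence

$$\sigma=\min\{a_{\nu-1}-a_\nu,\ a_\nu-a_{\nu+1},\ a_r\}>0 .$$

The eigenvalues after $\lambda_\nu$ are closed under conjugation, so $\pi$ is real. Its values $\pi_l=\pi(g_l)$ are the coefficients of $\prod_{j>\nu}(y-\mu_j^p)$. In particular, $|\pi_1|=\omega_1$.

*Step 1: The shape of an optimal input.* Take any state $x$ and any $N$-step schedule $T$ with $t_0=0$. For the optimal input, put

$$g_l=t_{N+l},\quad v_l=v(g_l),\quad U=v_q,\quad\Omega=W_T|x|,\quad Z=\Omega e^{-pH_N}.$$

By Lemma 2, $\|v\|_\infty\lesssim\Omega$. Lemma 4, applied to all $r$ modes, then gives

$$|v(t_k)|\lesssim|x|\exp\sum_{i\le k}h_ia_{i+1},\qquad\text{so}\qquad|v_l|\lesssim Ze^{p(a_\nu+\dots+a_{\nu+l-1})}.\tag{12}$$

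Next we show that

$$|x(g_0)|\lesssim Z.\tag{13}$$

For the stable modes this holds because the input up to $g_0$ is $\lesssim Z$. For $j\le\nu$, use (1) at $g_0$ together with (12). For $j>\nu$, use (12) in

$$z_j(g_0)=b_ju(g_0-1)+\lambda_j^{g_0}z_j(0)-\sum_{k<N}\lambda_j^{g_0-t_k}b_jv(t_k).$$

We also have

$$|v_l-U\pi_l|\lesssim e^{-\sigma p}\,\Omega\,\omega_l\quad(1\le l\le q),\qquad|u(g_q)-U|\lesssim e^{-\sigma p}\Omega.\tag{14}$$

The second bound follows from (12), since $g_q=t_{r-1}$. The first is trivial for $l=q$. For $l<q$, apply Lemma 4 to $v-U\pi$ on the times $g_1,\dots,g_{q-1},g_{q+1},\dots$, with $e=\nu$ and $k=q-1$. By (1) and (13), $|y|\lesssim Ze^{pa_{\nu+1}}$. Up to polynomial factors, the two terms of that lemma are $\Omega\omega_le^{-p(a_\nu-a_{\nu+l})}$ and $\Omega\omega_le^{-pa_r}$.

*Step 2: Its cost.* Put $\bar x=(I-A)^{-1}B$, $\kappa=R+\bar x^{\mathsf T}Q\bar x$ and $\xi(t)=x(t)-\bar xu(t)$. Then $\xi(t+1)=A\xi(t)-\bar xv(t+1)$.

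Suppose that a level $\bar u$ is held on $[0,p)$. Then $\sum_{t<p}\xi(t)=(I-A)^{-1}(\xi(0)-A\xi(p-1))$. Expanding the cost and completing the square shows, for any state, that

$$\text{holding }\bar u\text{ for }p\text{ steps costs at least }(\kappa p-C)\bar u^2.\tag{15}$$

For any finite-cost input, $\xi$ is square summable. Since $A$ has no eigenvalue on the unit circle, $\|\xi\|_2\le C(|x|+\|v\|_2)$. Therefore

$$\sqrt J\le\sqrt\kappa\,\|u\|_2+C(|x|+\|v\|_2).$$

Apply this to the deadbeat input, which vanishes from $g_{q+1}$ on. Its jumps also satisfy (12). By Lemma 4 with $y=0$, its jump at $g_q$ differs from $U$ by $\lesssim e^{-a_rp}\Omega$. Together with (15), this gives

$$(\kappa p-C)\sum_{l\ge q}u(g_l)^2\le V_T(x)\le(1+o(1))\,\kappa p\,\big(|U|+e^{-\sigma p/2}\Omega\big)^2,\tag{16}$$

where $u$ is the optimal input.

*Step 3: The sets $\mathcal X_p$.* Let $\mathcal X_p$ consist of the unit vectors with $V_T(x)\ge p^{-2N-6}\|P_T\|$ for all $p^N$ schedules of $N$ steps starting at $0$. If $\theta$ is a leading unit eigenvector of $P_T$, then $V_T(x)\ge\|P_T\|\langle x,\theta\rangle^2$. Each schedule thus excludes a fraction $O(p^{-N-3})$ of the sphere, and together they exclude $O(p^{-3})$.

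From now on, let $x\in\mathcal X_p$ and let $T$ be the first schedule chosen. By Lemma 2 and the choice of $T$,

$$V_T(x)\approx W_T^2\approx\min_{T'}W_{T'}^2 .$$

Then (14) and (16) give $|U|\approx\Omega$ and

$$V_T(x)=(1+o(1))\kappa pU^2,\qquad u(g_q)=(1+o(1))U,\qquad\sup_{l>q}|u(g_l)|=o(|U|).\tag{17}$$

*Step 4: The second decision is not short.* Take $\eta=\sigma/(4a_1)$ and move the time origin to $g_0$. Suppose that the schedule $\tilde T$ chosen there has $\tilde t_N=d'<d$.

Apply Step 1 to $\tilde T$ and the current state, marking the resulting quantities with tildes. By (13), $\tilde Z\lesssim e^{a_1\eta p}Z$ and $\tilde\Omega\lesssim e^{a_1\eta p}\Omega$. Both inputs satisfy (2) for the current state, so

$$\sum_{k=0}^N\tilde v(\tilde t_k)\mu_j^{\tilde t_k}-u(g_0)=\sum_{l\ge1}\big(v_l-\tilde v_l\mu_j^{d'}\big)\mu_j^{lp}.\tag{18}$$

For $j\le N+1$, the right-hand side is $\lesssim Ze^{(a_1\eta-\sigma)p}$ by (12). On the left, absorb $u(g_0)$ into the term $k=0$. Lemma 4 for the modes $1,\dots,N+1$ shows that all $N+1$ coefficients on the left are

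$$\lesssim Ze^{(2a_1\eta-\sigma)p}=Ze^{-\sigma p/2}.$$

Now take $j=\nu$ in (18). By (12), the terms with $l\ge2$ obey the same bound in total. Since $Ze^{pa_\nu}=\Omega\omega_1$, we obtain

$$|v_1-\tilde v_1\mu_\nu^{d'}|\lesssim e^{-\sigma p/2}\,\Omega\,\omega_1 .$$

Using (14) for both inputs gives $\tilde U=(1+o(1))\lambda_\nu^{d'}U$. As $d'\ge1$, estimates (14) and (15) show that the new schedule costs at least $(\lambda_\nu^2-o(1))\kappa pU^2$.

Continuing the old schedule has the least possible sampling cost. By (17), its control cost is at most $(1+o(1))\kappa pU^2$. This contradicts the choice of $\tilde T$.

Hence $\tilde t_N\ge d$. Since $M=N$, hypothesis 2 of Lemma 5 holds for all later decisions as well. Hypothesis 1 holds with $\tau_0=g_0$ by (14) and (17). Hypothesis 3 holds because $U$ and $\pi$ are real. Lemma 5 gives $J_p(x)\gtrsim U^2\approx W_T^2$. With Lemma 3, this proves (i).

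*Step 5: The case $N=1$.* By Lemma 5, the $q=r-2$ decisions at $g_0,\dots,g_{q-1}$ all choose $p$. By uniqueness of optimal inputs, the first plan remains in force.

Move the time origin to $g_q$. By (17), $v(p)=-(1+o(1))U$. Suppose that the controller now chooses $i<p$, giving $\tilde T=\{0,i,i+p,\dots\}$ and a plan with jumps $\tilde v=v+\delta$.

Apply (5) with $\phi_{\tilde T}$. By (4), the term at time $p$ has modulus $\approx|U|w_{\tilde T}(p)$. All other terms together are $\lesssim|U|w_{\tilde T}(2p)$. Therefore

$$e^{a_3i+a_4(p-i)}=\frac{w_{\tilde T}(p)}{w_{\tilde T}(2p)}\lesssim1 .$$

This is impossible if $r\ge4$. If $r=3$, it forces $i=O(\ln p)$, and (5) reads

$$\delta(0)+\delta(i)\mu_j^i=\mu_j^p\big(v(p)-\tilde v(p+i)\mu_j^i\big)+\epsilon_j,\qquad|\epsilon_j|\lesssim|U||\mu_j|^{2p}.$$

The equations for $j=1,2$ and Lemma 4 give $|\delta(0)|+|\delta(i)|\lesssim|U||\mu_2|^p$. The equation for $j=3$ then gives $\tilde v(p+i)=\lambda_3^iv(p)+o(|U|)$.

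The new plan thus holds the level $(1+o(1))U$ on $[i,i+p)$. On the next interval it holds a level of modulus at least $(|\lambda_3|-1-o(1))|U|$. By (15), its cost is at least

$$\big(1+(|\lambda_3|-1)^2-o(1)\big)\kappa pU^2 .$$

This contradicts Lemma 3 and (17).

So the decision at $g_q$ is also $p$, and the level $(1+o(1))U$ is actually held for $p$ steps. By (15) and (17), $J_p(x)\ge(1-o(1))V_T(x)$. Lemma 3 gives $J_p(x)\le V_T(x)$, which proves (ii). ∎

### G. Proof of Theorem 3

At time $0$, loop $\ell$ is offered the set $\{1,\dots,p\}\setminus\{i_1,\dots,i_{\ell-1}\}$. Let $e_\ell$ be its least element. Then $e_\ell\le\ell$, and $e_\ell$ is nondecreasing in $\ell$.

A first interval $i$ gives $W_T=|\lambda_{\ell,2}|^i\prod_{j\ge3}|\lambda_{\ell,j}|^p$. Theorem 2(i) therefore implies

$$e_\ell\le i_\ell\le e_\ell+C\ln p,$$

with one constant $C$ for the finite list of processes.

The $\ell$ distinct positive integers $i_1,\dots,i_\ell$ are thus all at most $e_\ell+C\ln p$. It follows that $e_\ell\ge\ell-C\ln p$, and so $|i_\ell-\ell|\le C\ln p$. Substituting this into Theorem 2(i) gives the stated cost. ∎
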